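# The price of backtesting: sharp trade-offs between tail sensitivity, subadditivity and estimation under heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tail $L^p$-median gives up subadditivity and part of the sensitivity of the Conditional Tail Expectation in order to remain estimable when the variance is infinite. We determine the best possible compromise of this kind among monotone, affine equivariant risk measures of nonnegative losses, estimated from independent data. Call such a measure backtestable if it can be checked through finitely many statistics, by moment conditions or by a mixture-continuous elicitable functional. Suppose that a backtestable measure is as sensitive to rare losses as the tail $L^p$-median, $1<p\le2$. We prove that, for any tail index $\gamma\ge1/[2(p-1)]$, it has no locally uniformly $\sqrt n$-consistent estimator at some law with an exact Pareto tail. We also obtain the optimal minimax rates over moment classes, with and without backtestability, at fixed and intermediate levels. The tail $L^p$-median attains the backtestable rate. Finally, uniform $\sqrt n$-consistency under a bounded moment of order $1/\gamma\le2$ forces a worst-case superadditivity factor of at least $2^{\gamma-1/2}$ for two independent losses. Backtestability squares this factor, and both constants are attained.

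**Keywords:** backtesting, conditional tail expectation, elicitation complexity, heavy-tailed distribution, minimax rate, subadditivity, tail $L^p$-median.

## 1 Introduction

A risk measure used in insurance or finance is asked to do several things at once. It should react to rare, large losses and should not penalise the pooling of risks. It should be estimable from the available data. A supervisor should also be able to check reported values against realised losses, that is, to backtest them. The Conditional Tail Expectation (CTE) meets the first and last demands, but its empirical estimator loses the usual rate of convergence when the tail index $\gamma$ exceeds $1/2$. Such values occur in fire insurance. Quantiles remain estimable there, but they ignore the size of rare losses and can be arbitrarily superadditive.

Gardes *et al.* (2020) proposed the tail $L^p$-median as a compromise. For $1<p\le2$, it charges a multiple of $xu^{1/(p-1)}$ for a loss of size $x$ and small probability $u$. They showed, under second-order conditions, that its empirical estimator at intermediate levels is asymptotically normal when $\gamma<1/[2(p-1)]$. This leaves a basic question. Is that exchange of sensitivity for accuracy particular to $L^p$-optimisation, or is it the best that a risk measure can offer?

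Earlier work describes some of the conflicts involved. Cont *et al.* (2010) showed that coherence is incompatible with qualitative robustness, and Krätschmer *et al.* (2014) graded the robustness of convex risk measures. Estimation bounds for convex or coherent measures are given by Bartl & Tangpi (2023), Bartl & Eckstein (2024) and Kania (2026). Wang *et al.* (2015) quantified superadditivity at the population level. Elicitability of a risk measure on its own is very restrictive (Kou & Peng, 2016, Ziegel, 2016, Liu & Wang, 2021). Joint elicitability with auxiliary statistics is much less so (Fissler & Ziegel, 2016, Frongillo & Kash, 2021, Fissler *et al.*, 2024), and we know of no classification of the measures it allows. To our knowledge, it has not been determined how much sensitivity or subadditivity must be abandoned for a given statistical accuracy, nor whether backtesting affects the answer.

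We answer both questions for monotone, affine equivariant risk measures of nonnegative losses and independent observations. Write $r=p-1$. Consider first the measures that are at least as sensitive as the tail $L^p$-median, and the laws with a bounded moment of order $1/\gamma$, where $1/2\le\gamma<1/r$. The first row below gives the best minimax rate available. The second row concerns all measures that can be estimated at rate $n^{-1/2}$ uniformly over these laws. It gives the smallest possible constant $K$ in $T(X+Y)\le K[T(X)+T(Y)]$.

| | All risk measures | Backtestable risk measures |
|---|---|---|
| Best rate at given sensitivity | $n^{-\min(1/2,\,1/r-\gamma)}$ | $n^{-\min(1/2,\,1-r\gamma)}$ |
| Best $K$ at rate $n^{-1/2}$ | $2^{\gamma-1/2}$ | $2^{2\gamma-1}$ |

The tail $L^p$-median attains the rate in the right-hand column. When $p<2$ and $\gamma>1/(2r)$ it can therefore be beaten, but only by measures that cannot be backtested. For backtestable measures, the threshold $\gamma=1/[2(p-1)]$ persists in shrinking neighbourhoods of a suitable law with an exact Pareto tail of known index.

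The left-hand column rests on classical two-point arguments. The right-hand column is the main contribution. Its difficulty is that a backtest may involve any finite number of auxiliary statistics, which need be neither smooth nor estimable. We handle them through a minimum principle, which shows that every backtestable risk measure responds at least linearly to tail contamination somewhere.

Section 2 sets out the definitions and three families of examples. Section 3 gives the linear response theorem, and Section 4 its statistical consequences. Section 5 discusses their meaning and their limits. All proofs are collected in the Appendix.

## 2 Definitions and first properties

All losses are nonnegative. A *risk measure* is a map $T$ from the laws on $[0,\infty)$ to $[0,\infty]$ which is nondecreasing for first-order stochastic dominance and satisfies
$$T(0)=0,\qquad T(\lambda X+c)=\lambda T(X)+c\quad(\lambda>0,\ c\ge0).$$
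Here $T(X)$ is the value of $T$ at the law of $X$. No continuity is assumed.

Let $\overline F$ be the survival function of a law $F$. For $\alpha\in[0,1)$, the *tail law* $F^\alpha$ has survival function $\min(\overline F/(1-\alpha),1)$. Following Liu & Wang (2021), $T$ generates the risk measure $T^\alpha(F):=T(F^\alpha)$. Note that $T^0=T$.

**Definition 1.** Let $B_u$ be a Bernoulli variable with mean $u$, and put $\varphi_T(u):=T(B_u)$.

(i) $T$ is *sensitive of order* $r\in(0,1]$ if $\varphi_T(u)\ge c_0u^{1/r}$ on $[0,1]$ for some $c_0>0$.

(ii) $K_d(T)$ is the smallest $K$ such that $T(X_1+\dots+X_d)\le K\sum_iT(X_i)$ for all losses $X_1,\dots,X_d$. The constant $K_{\rm ind}(T)$ is defined like $K_2(T)$, using only independent, identically distributed Bernoulli losses. These constants are infinite if no such $K$ exists.

Subadditivity means $K_2(T)=1$, and always $K_{\rm ind}(T)\le K_2(T)$. Writing the constant $1$ as a sum of $d$ indicators of probability $1/d$ gives
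$$\varphi_T(1/d)\ge\frac1{d\,K_d(T)}.\tag{1}$$
Since $\varphi_T$ is nondecreasing, $K_d(T)=O(d^{1/r-1})$ implies sensitivity of order $r$.

**Definition 2.** Let $\mathcal C$ be a convex set of laws. A risk measure $T$ is *backtestable on* $\mathcal C$ if it is finite on $\mathcal C$ and, for some integer $k\ge1$, at least one of the following conditions holds.

$\mathcal B_1(k)$ For each $F\in\mathcal C$ there are $F$-integrable functions $v_1,\dots,v_k$ with this property: if $G\in\mathcal C$ integrates them and $\int v_i\,dG=\int v_i\,dF$ for all $i$, then $T(G)\le T(F)$.

$\mathcal B_2(k)$ On $\mathcal C$, $T$ is an arbitrary function of a map $\Theta:\mathcal C\to\mathbb R^k$ which has convex level sets and is continuous on the convex hull of each finite subset of $\mathcal C$.

Condition $\mathcal B_1(k)$ says that $k$ expectations suffice to rule out under-reporting. It holds for any function of an identifiable $k$-dimensional functional, which is the setting of calibration tests (Nolde & Ziegel, 2017). It holds with $k=1$ for any measure having a backtest e-statistic in the sense of Wang *et al.* (2022). In both cases one takes for $v$ the test function evaluated at the correct forecast.

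Condition $\mathcal B_2(k)$ covers comparative backtests, because elicitable functionals have convex level sets. Some restriction such as continuity is needed there: without one, essentially every functional is a function of an elicitable scalar (Frongillo & Kash, 2021).

We now introduce the measures that will attain our bounds. For $r\in(0,1]$, put
$$I_r(F):=\int x^r\,dF(x),\qquad\psi_z(x):=\operatorname{sign}(x-z)|x-z|^r.$$
If $I_r(F)<\infty$, let $M_r(F)$ be the unique root $z$ of $\int\psi_z\,dF=0$, and let
$$N_r(F):=\min_{z\ge0}\Big\{z+\Big(\int(x-z)_+^r\,dF(x)\Big)^{1/r}\Big\}.$$
Both are set to $\infty$ otherwise. Finally, let
$$W_r(F):=\int_0^\infty\overline F(x)^{1/r}\,dx.$$

For continuous $F$, $M_r^\alpha(F)$ is the tail $L^p$-median with $p=r+1$; see Proposition 1(iii) of Gardes *et al.* (2020). The formula for $N_r$ is that of the higher moment measures of Krokhmal (2007), used here with an exponent at most one. The measure $W_r$ is a distortion measure (Wang, 1996) with a convex distortion. For $r=1$, the three generated tail measures all equal the Expected Shortfall, which is the CTE for continuous laws.

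**Proposition 1.** *Let $r\in(0,1]$ and $\alpha\in[0,1)$.*

(i) *$M_r^\alpha$, $N_r^\alpha$ and $W_r^\alpha$ are risk measures, sensitive of order $r$.*

(ii) *For every $d$, $K_d(M_r^\alpha)\le4^{1/r}d^{1/r-1}$, while $K_d(N_r^\alpha)$ and $K_d(W_r^\alpha)$ are at most $d^{1/r-1}$.*

(iii) *$M_r^\alpha$ and $N_r^\alpha$ are finite and satisfy $\mathcal B_1(1)$ on every convex set of laws with finite moment of order $r$.*

## 3 Response of a backtestable risk measure to tail contamination

We shall require backtestability only on a small class of regular laws. For $\xi>0$, let $\Pi_\xi$ be the Pareto law with survival function $x^{-1/\xi}$ on $[1,\infty)$. A *step function* is a right-continuous, piecewise constant function with finitely many jumps. Define
$$\mathcal P_\xi:=\{\text{laws whose density with respect to }\Pi_\xi\text{ is a positive step function}\}.$$
This set is convex. Its members have a positive Lebesgue density on $[1,\infty)$, and their survival function is eventually a constant multiple of $x^{-1/\xi}$. A *polytope* is the convex hull of finitely many laws.

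The first result extends sensitivity from Bernoulli losses to general ones.

**Proposition 2.** *If $T$ is sensitive of order $r$ and backtestable on $\mathcal P_\xi$, there is $c_1>0$ such that $T(F)\ge c_1I_r(F)^{1/r}$ for all $F\in\mathcal P_\xi$.*

This bound says that enough contamination in the tail makes $T$ large. Estimation, however, is governed by contaminations too small to be detected, and $T$ could conceivably ignore those. The next theorem excludes this possibility.

**Theorem 1.** *Let $T$ be a risk measure, backtestable on $\mathcal P_\xi$. There exist a polytope $Q\subset\mathcal P_\xi$, a convergent sequence $(F_j)$ in $Q$, and constants $L\ge1$, $A>0$, $c>0$ and $u_0\in(0,1)$ with the following properties.*

(i) *Every member of $Q$ has a $\Pi_\xi$-density that is constant on $[L,\infty)$.*

(ii) *Let $H$ be any law whose $\Pi_\xi$-density is a nondecreasing step function, zero on $[1,L)$ and nonconstant on $[L,\infty)$. Suppose that $u\in(0,u_0]$ and that $T((1-u)F+uH)\ge A$ for all $F\in Q$. Then, for every $t\in[0,u]$,*
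$$\liminf_{j\to\infty}\big[T((1-t)F_j+tH)-T(F_j)\big]\ge c\,\frac tu.\tag{2}$$

Neither the laws $F_j$ nor the constants depend on $H$. If $T$ is continuous on polytopes, $F_j$ can be replaced by its limit. If $T$ is also sensitive of order $r$, Proposition 2 and (2) then show that a small mass $t$ placed beyond a large value $y$ raises $T$ by at least a multiple of $ty^r$. This is the growth of the function $\psi_z$ defining the $L^p$-median.

The proof considers polytopes on which $T$, minus an affine function, is lower inside than on the boundary. Backtestability bounds their dimension. On one of maximal dimension, the minimum must be concave in the contamination weight until it reaches a fixed height, since otherwise the dimension could be increased. The device has analogues in the local maximum property of Słodkowski (1986) and in the use of points of maximal rank by Hartman & Nirenberg (1959), although no result from these papers is needed.

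## 4 Estimation of a tail-sensitive risk measure

We observe independent losses $X_1,\dots,X_n$ with law $F$ and empirical law $\widehat F_n$. An estimator is any real-valued measurable function of the sample.

### 4.1 Local case: the threshold for $\sqrt n$-consistency

For $F_*\in\mathcal P_\gamma$ and $\varepsilon>0$, let
$$\mathcal U(F_*,\varepsilon):=\{F\in\mathcal P_\gamma:\ |dF/dF_*-1|\le\varepsilon\}.$$

**Theorem 2.** *Let $r\in(0,1]$ and $\gamma>0$.*

(i) *Suppose that $\gamma\ge1/(2r)$, and that $T$ is sensitive of order $r$ and backtestable on $\mathcal P_\gamma$. There is $F_*\in\mathcal P_\gamma$ such that, whenever $\sqrt n\,\varepsilon_n\to\infty$, every sequence of estimators $\widehat T_n$ satisfies*
$$\liminf_{n\to\infty}\ \sup_{F\in\mathcal U(F_*,\varepsilon_n)}\mathbb P_F\big(\sqrt n\,|\widehat T_n-T(F)|>x\big)\ge\frac12\qquad\text{for all }x>0.$$

(ii) *Suppose that $\gamma<1/(2r)$, and fix $\alpha\in[0,1)$. Then $M_r^\alpha$ is sensitive of order $r$ and backtestable on $\mathcal P_\gamma$. For every $F_*\in\mathcal P_\gamma$, the sequence $\sqrt n\,[M_r^\alpha(\widehat F_n)-M_r^\alpha(F)]$ is bounded in probability, uniformly over $F\in\mathcal U(F_*,1)$.*

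At a fixed level, the condition $\gamma<1/[2(p-1)]$ therefore cannot be relaxed by changing the estimator, or by changing to another backtestable measure of the same sensitivity. This includes the boundary case, and it holds even if $\gamma$ and $F_*$ are known.

### 4.2 Uniform case: minimax rates at fixed and intermediate levels

Let $\mathcal M_\gamma$ be the set of laws $G$ with $\int x^{1/\gamma}\,dG\le1$. The minimax error for $T^\alpha$ is
$$\mathcal E_{n,\alpha}(T,\gamma):=\inf\Big\{\delta>0:\ \exists\,\widehat T_n,\ \sup_{F:\,F^\alpha\in\mathcal M_\gamma}\mathbb P_F\big(|\widehat T_n-T^\alpha(F)|>\delta\big)\le\tfrac14\Big\}.$$
Normalising the tail law means that errors are measured relative to the scale of the tail. Put
$$m:=n(1-\alpha),\qquad\beta_0:=\min(1/2,\ 1/r-\gamma),\qquad\beta_1:=\min(1/2,\ 1-r\gamma).$$

**Theorem 3.** *Let $r\in(0,1]$ and $\gamma\in[1/2,1/r)$. The following hold for all $n$ and $\alpha\in[0,1)$ with $m\ge1$, with positive constants that depend on neither $n$ nor $\alpha$.*

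(i) *If $T$ is sensitive of order $r$, then $\mathcal E_{n,\alpha}(T,\gamma)\ge c\,m^{-\beta_0}$.*

(ii) *If $T$ is moreover backtestable on $\mathcal P_\xi$ for some $\xi\in(0,\gamma)$, then $\mathcal E_{n,\alpha}(T,\gamma)\ge c\,m^{-\beta_1}$.*

(iii) *Let $(T,\beta)$ be $(W_r,\beta_0)$, $(M_r,\beta_1)$ or $(N_r,\beta_1)$. For every $\varepsilon>0$ there is $C$ such that*
$$\sup_{F:\,F^\alpha\in\mathcal M_\gamma}\mathbb P_F\big(|T^\alpha(\widehat F_n)-T^\alpha(F)|>C\,m^{-\beta}\big)\le\varepsilon.$$

Taking $\alpha=0$ covers risk measures with no tail structure at all. Letting $\alpha\to1$ with $m\to\infty$ covers intermediate levels. When $m$ is an integer, $M_r^\alpha(\widehat F_n)$ is the direct estimator of Gardes *et al.* (2020). Their measure and their estimator are thus jointly rate-optimal in the class considered in (ii).

For $r=1$ both exponents equal $1-\gamma$, the known exponent for the mean (see Devroye *et al.*, 2016). For $r<1$ and $\gamma>1/(2r)$, we have $\beta_1<\beta_0$. The upper bound for $W_r$ is a uniform counterpart of the central limit theory for distortion measures (Jones & Zitikis, 2003, El Methni & Stupfler, 2017).

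### 4.3 The subadditivity cost of $\sqrt n$-consistency

We finally fix the accuracy and ask how close to subadditive a risk measure can be. No sensitivity assumption is made.

**Theorem 4.** *Let $\gamma\ge1/2$, and let $T$ be a risk measure with $\mathcal E_{n,0}(T,\gamma)=O(n^{-1/2})$. Take $a=\gamma+1/2$ in general, and $a=2\gamma$ if $T$ is backtestable on $\mathcal P_\xi$ for some $\xi\in(0,\gamma)$. Then*
$$K_{\rm ind}(T)\ge2^{a-1},$$
*and there is $C$ such that $\varphi_T(u)\le Cu^a$ for all $u$ and $K_d(T)\ge d^{a-1}/C$ for all $d$.*

*Conversely, fix $\alpha\in[0,1)$. Take $T=W_{1/a}^\alpha$ in the general case and $T=N_{1/a}^\alpha$ in the backtestable case. Then $T$ satisfies the assumptions, $K_d(T)\le d^{a-1}$ for all $d$, and $K_{\rm ind}(T)=K_2(T)=2^{a-1}$.*

The lower bound $2^{a-1}$ is already forced by independent Bernoulli losses, whereas the matching upper bound holds for all marginal laws and all dependence structures. By Proposition 1(ii), the tail $L^p$-median with $p=1+1/(2\gamma)$ has the optimal backtestable growth $d^{2\gamma-1}$.

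## 5 Discussion

For French commercial fire losses, Gardes *et al.* (2020) estimated $\gamma$ at $0.67$. They chose $p=1.711$ so as to lie halfway between the Median Shortfall and the CTE. At this value of $\gamma$, the threshold in Theorem 2 is $p\approx1.746$, so their choice is close to the limit for any backtestable measure. The two constants in Theorem 4 are about $1.125$ and $1.266$. Uniform $\sqrt n$-consistency over $\mathcal M_{0.67}$ thus entails a worst-case surcharge of about $12.5\%$ on merging two independent risks, and of about $26.6\%$ if the measure is to be backtested.

The results have limits. The lower bounds are uniform or locally uniform statements, and Theorem 2 provides one difficult law $F_*$ without asserting that all laws are difficult. Theorem 3 assumes no regular variation. It therefore does not conflict with the indirect and extrapolated estimators of Gardes *et al.* (2020), which exploit second-order conditions as $\alpha\to1$. Levels beyond the range of the data are not treated. Finally, $k$ in Definition 2 may be arbitrarily large, but it must not depend on the law.

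## Appendix: auxiliary results and proofs

### A.1 Proof of Proposition 1

Write $a=1/r$ and $\|X\|_r=(\mathbb EX^r)^a$.

*The axioms.* Only the translation property of $N_r$ is not immediate. For $z<0$, the reverse Minkowski inequality gives $z+\|X-z\|_r\ge\|X\|_r$. The minimum defining $N_r$ may therefore be taken over $z\in\mathbb R$, and the property follows. The axioms pass from $T$ to $T^\alpha$.

*Aggregation.* We first show that $K_d(T^\alpha)\le K_d(T)$. After enlarging the probability space, choose an event of probability $1-\alpha$ conditionally on which $\sum_iX_i$ has its tail law. Conditionally on that event, each $X_i$ is stochastically dominated by its own tail law. Applying the inequality for $T$ under the conditional probability proves the claim. We may thus take $\alpha=0$.

For $x,z\ge0$ we have $x^r-2z^r\le\psi_z(x)\le2x^r-z^r$. Hence
$$2^{-a}\|X\|_r\le M_r(X)\le2^a\|X\|_r.\tag{3}$$
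Subadditivity of $x\mapsto x^r$ and convexity of $x\mapsto x^a$ give $\|\sum_iX_i\|_r\le d^{a-1}\sum_i\|X_i\|_r$. With (3), this proves the bound for $M_r$. Applying the same inequality to the variables $(X_i-z_i)_+$, where $z_i\ge0$, gives
$$N_r\Big(\sum_iX_i\Big)\le\sum_iz_i+d^{a-1}\sum_i\|(X_i-z_i)_+\|_r.$$
Taking each $z_i$ optimal for $X_i$ proves the bound for $N_r$.

For $W_r$ we may assume $a>1$. Write $\mathbb P(X+Y>x)=\mathbb P(X>x)+g(x)$, where $g(x)=\mathbb P(X\le x<X+Y)$. Let $S$ be the survival function of $Y$. For any set $E$ of finite Lebesgue measure $y$,
$$\int_Eg\le\mathbb E\min(Y,y)=\int_0^yS.$$
Letting $E$ increase to $\{g>\lambda\}$ gives $\int(g-\lambda)_+\le\int(S-\lambda)_+$ for all $\lambda>0$. Integration against $a(a-1)\lambda^{a-2}d\lambda$ yields $\int g^a\le\int S^a$. Minkowski's inequality in $L^a$ now gives $W_r(X+Y)^r\le W_r(X)^r+W_r(Y)^r$. Induction and convexity give $K_d(W_r)\le d^{a-1}$. This proves (ii), and sensitivity follows from (1).

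*Backtestability.* For a continuous, nondecreasing, $G$-integrable $f$, the formula of Rockafellar & Uryasev (2002) reads
$$\int f\,dG^\alpha=\min_{q\ge0}\Big\{f(q)+\frac1{1-\alpha}\int(f-f(q))_+\,dG\Big\}.$$
The minimum is attained at the $\alpha$-quantile of $G$, or at $0$ if $\alpha=0$. Let $q$ be a minimiser for $F$, and put $v=(f-f(q))_+$. Then $\int v\,dG=\int v\,dF$ implies $\int f\,dG^\alpha\le\int f\,dF^\alpha$. For $M_r^\alpha$, use $f=\psi_z$ with $z=M_r^\alpha(F)$. For $N_r^\alpha$, use $f(x)=(x-z)_+^r$ with $z$ optimal for $F^\alpha$. In each case, the last inequality shows that the risk of $G$ is at most that of $F$. ∎

### A.2 Proofs of the results of Section 3

The boundary $\partial Q$ and the interior of a polytope $Q$ are taken relative to its affine hull.

**Lemma 1.** *Let $T$ be backtestable on $\mathcal C$, with $k$ as in Definition 2. Let $Q\subset\mathcal C$ be a polytope and $\ell$ an affine function on $Q$. For every $F\in Q$ there is a law $G$, in a face of $Q$ of dimension at most $k$, such that $T(G)\le T(F)$ and $\ell(G)\ge\ell(F)$.*

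*Proof.* By induction on the dimension, it suffices to treat an interior point $F$ of a polytope of dimension $d>k$, and to find $G\in\partial Q$ satisfying the two inequalities. We shall find a chord of $Q$ through $F$ at both of whose endpoints $T\le T(F)$. One of the endpoints then has $\ell\ge\ell(F)$.

Assume $\mathcal B_1(k)$. As $F$ is interior, every member of $Q$ is bounded, as a measure, by a multiple of $F$. It therefore integrates $v_1,\dots,v_k$. Since $d>k$, the affine map $G\mapsto(\int v_i\,dG)_{i\le k}$ is constant along some line through $F$. This line gives the chord.

Assume $\mathcal B_2(k)$. Identify the directions in the affine hull of $Q$ with the sphere $S^{d-1}$. Let $G(e)$ be the point where the ray from $F$ in direction $e$ meets $\partial Q$. The map $e\mapsto\Theta(G(e))\in\mathbb R^k$ is continuous, and $d-1\ge k$. By the Borsuk–Ulam theorem, $\Theta(G(e))=\Theta(G(-e))$ for some $e$. Convexity of level sets makes $\Theta$, and hence $T$, constant on the chord joining these two points. ∎

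**Proof of Proposition 2.** We reduce to finitely many components, as is classical for moment sets (Winkler, 1988). Fix $F\in\mathcal P_\xi$ and $J\ge1$. Let $F^{(j)}$ be $F$ conditioned on $[2^j,2^{j+1})$ for $0\le j<J$, and on $[2^J,\infty)$ for $j=J$. As $w$ ranges over probability vectors, the laws
$$G_w=\tfrac12F+\tfrac12\sum_{j=0}^Jw_jF^{(j)}$$
form a simplex in $\mathcal P_\xi$ containing $F$. Put $\ell(G_w)=\sum_jw_j2^{jr}$, so that $\ell(F)\ge\frac12\int\min(x,2^J)^r\,dF$.

Lemma 1 provides $w$ with at most $k+1$ nonzero entries such that $T(G_w)\le T(F)$ and $\ell(G_w)\ge\ell(F)$. Some $j$ then satisfies $w_j2^{jr}\ge\ell(F)/(k+1)$. Since $G_w$ stochastically dominates the law of $2^jB_{w_j/2}$,
$$T(F)\ge c_0\,2^j(w_j/2)^{1/r}\ge c_0\Big(\frac{\ell(F)}{2(k+1)}\Big)^{1/r}.$$
Letting $J\to\infty$ gives the result with $c_1=c_0[4(k+1)]^{-1/r}$. ∎

**Proof of Theorem 1.**

*Step 1: a maximal well.* Call $(Q,\ell)$ a *well* if $Q\subset\mathcal P_\xi$ is a polytope, $\ell$ is affine on $Q$, and
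$$\inf_Q(T-\ell)<\inf_{\partial Q}(T-\ell).$$
A single law gives a well of dimension zero, with the convention $\inf\emptyset=\infty$. By Lemma 1, no well has dimension greater than $k$. Fix a well $(Q,\ell)$ of maximal dimension.

Adding a constant to $\ell$, we may assume $0\le\ell\le\bar\ell$ on $Q$, with $\bar\ell>0$. The number $g_0:=\inf_Q(T-\ell)$ is finite. Choose $\eta>0$ such that
$$T-\ell\ge g_0+\eta\quad\text{on }\partial Q.\tag{4}$$
By compactness, there is a convergent sequence $(F_j)$ in $Q$ with $(T-\ell)(F_j)\to g_0$. Choose $L$ beyond all jumps of the densities of the vertices of $Q$, which gives (i). Set
$$A=g_0+\eta+\bar\ell>0,\qquad c=\eta/2,\qquad u_0=\min\big(1/2,\ \eta/(2\bar\ell)\big).$$

*Step 2: contamination.* Let $H$ be as in (ii). For $F\in Q$ and $t\in[0,1)$, write $F[t]=(1-t)F+tH$, which belongs to $\mathcal P_\xi$.

The density of $H$ is nonconstant on $[L,\infty)$, so $H$ lies outside the affine hull of $Q$. Hence $F[t]\mapsto t$ is a well-defined affine function. Moreover $\ell$ has an affine extension with $\ell(H)=0$, for which $\ell(F[t])=(1-t)\ell(F)$.

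The likelihood ratio $dH/dF$ is nondecreasing. Thus $H$, and therefore $F[t]$, stochastically dominates $F$. By (4),
$$(T-\ell)(F[t])\ge(T-\ell)(F)\ge g_0+\eta\qquad(F\in\partial Q,\ 0\le t<1).\tag{5}$$

*Step 3: concavity.* Define
$$g(t):=\min\Big\{g_0+\eta,\ \inf_{F\in Q}(T-\ell)(F[t])\Big\},\qquad0\le t<1.$$
We claim that $g$ is concave. Otherwise there are $t_0<t_1<t_2$ with $g(t_1)<\chi(t_1)$, where $\chi$ is the affine function agreeing with $g$ at $t_0$ and $t_2$. Note that $\chi\le g_0+\eta$ on $[t_0,t_2]$. Consider
$$Q'=\{F[t]:F\in Q,\ t_0\le t\le t_2\},\qquad\ell'(F[t])=\ell(F[t])+\chi(t).$$
The truncated pyramid $Q'$ is a polytope in $\mathcal P_\xi$ of dimension $\dim Q+1$, and $\ell'$ is affine on it. Its boundary consists of the points $F[t]$ with $t\in\{t_0,t_2\}$ or $F\in\partial Q$.

On the first part of the boundary, $T-\ell'\ge0$ by the definition of $g$. On the second part, $T-\ell'\ge0$ by (5). On the other hand, $g(t_1)<\chi(t_1)\le g_0+\eta$, so $(T-\ell')(F[t_1])<0$ for some $F\in Q$. Thus $(Q',\ell')$ is a well, contradicting maximality.

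*Step 4: conclusion.* We have $g(0)=g_0$. The assumption on $u$ and the choice of $A$ give $g(u)=g_0+\eta$. By concavity, $g(t)\ge g_0+\eta t/u$ on $[0,u]$. Consequently
$$T(F_j[t])\ge g_0+\eta t/u+(1-t)\ell(F_j),\qquad T(F_j)=g_0+\ell(F_j)+o(1).$$
The lower limit in (2) is therefore at least $\eta t/u-t\bar\ell$. This is at least $ct/u$, because $u\bar\ell\le\eta/2$. ∎

### A.3 Proofs of the statistical lower bounds

Let $h^2(F,G)=1-\int\sqrt{dF\,dG}$. This quantity is jointly convex and satisfies
$$h^2(F,(1-t)F+tH)\le t,\qquad h^2(F,G)\le\tfrac12\int(dG/dF-1)^2\,dF\quad(G\ll F).$$
We use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). The total variation distance between $F^{\otimes n}$ and $G^{\otimes n}$ is at most $\sqrt{2nh^2(F,G)}$. If the target values at $F$ and $G$ differ by more than $2\delta$, then, under one of these laws, any estimator errs by more than $\delta$ with probability at least
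$$\tfrac12\Big(1-\sqrt{2nh^2(F,G)}\Big).\tag{6}$$

**Proof of Theorem 2(i).** Apply Theorem 1 with $\xi=\gamma$, and let $F_*=\lim F_j\in Q$. As $Q$ is a polytope in $\mathcal P_\gamma$, $dF_j/dF_*\to1$ uniformly.

For $J\ge1$, let $w_J=0$ on $[1,L)$, and $w_J=2^{r\min(i,J)}$ on $[2^iL,2^{i+1}L)$ for $i\ge0$. Put
$$Z_J=\int w_J\,dF_*,\qquad\sigma_J^2=\int w_J^2\,dF_*,\qquad dH_J=Z_J^{-1}w_J\,dF_*.$$
The law $H_J$ has the form required in Theorem 1(ii). The $F_*$-mass of $[2^iL,2^{i+1}L)$ is proportional to $2^{-i/\gamma}$, and $2r\ge1/\gamma$. Hence $\sigma_J\to\infty$. Since $x^r\ge w_J(x)$ and $Z_J\le\sigma_J$,
$$I_r(H_J)\ge\sigma_J^2/Z_J\ge\sigma_J.$$
By Proposition 2, $I_r(F_*)$ is finite, and so is $I_r(H_J)$. The same proposition shows that $u_J:=(A/c_1)^r/I_r(H_J)$ satisfies the assumption of Theorem 1(ii) for all large $J$.

Fix $\theta>0$ and such a $J$, and put $t_n=\theta Z_J/(\sigma_J\sqrt n)$. Then $t_n\le u_J$ for large $n$. The law $(1-t_n)F_*+t_nH_J$ has $F_*$-density $1+t_n(w_J/Z_J-1)$. This density is uniformly $1+O(n^{-1/2})$, and the value of $h^2$ between this law and $F_*$ is at most $\theta^2/(2n)$.

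For each large $n$, we may therefore choose $j$ so large that $F=F_j$ and $G=(1-t_n)F_j+t_nH_J$ both lie in $\mathcal U(F_*,\varepsilon_n)$, that $h^2(F,G)\le\theta^2/n$, and that, by (2),
$$T(G)-T(F)\ge\frac{c\,t_n}{2u_J}\ge\frac{c'\theta\sigma_J}{\sqrt n},\qquad c'=\frac c2\Big(\frac{c_1}A\Big)^r.$$
Take $J$ so large that $c'\theta\sigma_J>2x$. By (6), the lower limit in the statement is at least $(1-\sqrt2\,\theta)/2$. Let $\theta\to0$. ∎

**Lemma 2.** *Let $T$ be a risk measure, $\gamma>0$, $m=n(1-\alpha)\ge1$ and $t=1/(10m)$. Write $\mathcal E=\mathcal E_{n,\alpha}(T,\gamma)$.*

(i) *$\mathcal E\ge1/(10\sqrt m)$.*

(ii) *$\mathcal E\ge t^{-\gamma}\varphi_T(t)/2$.*

(iii) *Suppose that $T$ is backtestable on $\mathcal P_\xi$ with $\xi<\gamma$. There are positive constants $A,c_2,u_0,m_0$, independent of $n$ and $\alpha$, such that $\mathcal E\ge c_2t/u$ whenever $m\ge m_0$, $u\in[t,u_0]$ and $\varphi_T(u)\ge At^\gamma$.*

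*Proof.* The law $\alpha\delta_0+(1-\alpha)G$ has tail law $G$. By joint convexity, this embedding multiplies $h^2$ by at most $1-\alpha$. Since $(1-\sqrt{1/5})/2>1/4$, (6) gives
$$\mathcal E\ge\tfrac12|T(G_1)-T(G_0)|\tag{7}$$
for all $G_0,G_1\in\mathcal M_\gamma$ with finite risk and $h^2(G_0,G_1)\le t$.

(i) Let $J=\lceil4\sqrt m\rceil\le5\sqrt m$, and consider the Bernoulli laws with means $\sin^2(\pi j/(2J))$, $0\le j\le J$. Consecutive laws satisfy $h^2=1-\cos(\pi/(2J))\le t$. Their risks run from $0$ to $1$, so two consecutive risks differ by at least $1/J$. Apply (7).

(ii) Apply (7) to $\delta_0$ and the law of $t^{-\gamma}B_t$.

(iii) Take the objects of Theorem 1, and choose $m_0$ so that $y:=t^{-\gamma}>L$ for $m\ge m_0$. Let $H$ be $\Pi_\xi$ conditioned on $[y,\infty)$. For $F\in Q$, the law $(1-u)F+uH$ dominates that of $yB_u$. Its risk is thus at least $y\varphi_T(u)\ge A$. By (2), for some $j$, the risks of $F_j$ and $(1-t)F_j+tH$ differ by at least $ct/(2u)$.

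These two laws satisfy $h^2\le t$. Their moments of order $1/\gamma$ are bounded by a constant, because such moments are bounded on $Q$ and $t\int x^{1/\gamma}\,dH=(1-\xi/\gamma)^{-1}$. A fixed change of scale puts both laws in $\mathcal M_\gamma$, and (7) applies. ∎

**Proof of Theorem 3(i) and (ii).** Part (i) follows from Lemma 2(i) and (ii). For part (ii), put $u=(At^\gamma/c_0)^r$. Since $r\gamma<1$, we have $u\in[t,u_0]$ for large $m$, and then $\varphi_T(u)\ge At^\gamma$. Lemma 2(iii) bounds $\mathcal E$ below by a multiple of $m^{-(1-r\gamma)}$. Lemma 2(i) supplies the bound of order $m^{-1/2}$ and also covers bounded $m$. ∎

### A.4 Proofs of the upper bounds and of Theorem 4

**Proof of Theorem 3(iii).** The symbol $O_{\mathbb P}$ is understood uniformly in $n$, $\alpha$ and $F$, subject to $m\ge1$ and $F^\alpha\in\mathcal M_\gamma$. Write $a=1/r$ and $b=1-\alpha$.

We use three classical facts. If $\mathbb G_n$ is the uniform empirical distribution function, then $\mathbb E\sup_v|\mathbb G_n(v)-v|\le Cn^{-1/2}$, and $\mathbb P(\sup_v\mathbb G_n(v)/v>\Lambda)\le1/\Lambda$ (Shorack & Wellner, 1986). For independent centred variables and $1\le\nu\le2$, $\mathbb E|\sum Y_i|^\nu\le2\sum\mathbb E|Y_i|^\nu$ (von Bahr & Esseen, 1965).

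*Step 1: the empirical tail law.* Construct the sample from independent uniform variables $U_i$, so that $X_i>x$ if and only if $U_i<\overline F(x)$. Given $U_i<b$, the law of $X_i$ is $F^\alpha$. Let $s$ and $\widehat s$ be the survival functions of $F^\alpha$ and $\widehat F_n^\alpha$. Markov's inequality gives $s(x)\le\min(1,x^{-1/\gamma})$. Put
$$\Gamma(v)=\frac1m\sum_i\mathbb 1\{U_i<bv\},\qquad\widetilde s(x)=\Gamma(s(x))=\frac1m\sum_i\mathbb 1\{U_i<b,\ X_i>x\}.$$
Conditioning on the binomial variable $m\Gamma(1)$, the first fact gives
$$D:=\sup_{0\le v\le1}|\Gamma(v)-v|=O_{\mathbb P}(m^{-1/2}).$$
By the second, the event $\Omega_\Lambda=\{\Gamma(v)\le\Lambda v\text{ for all }v\in[0,1]\}$ has probability at least $1-1/\Lambda$. It therefore suffices to bound the errors on $\Omega_\Lambda$, for each fixed $\Lambda>1$.

If $\overline F(x)\le b$, then $\widehat s(x)=\min(\widetilde s(x),1)$ and $\widetilde s(x)\le\Gamma(1)$. Otherwise $\widetilde s(x)=\Gamma(1)$ and $\min(\Gamma(1),1)\le\widehat s(x)\le1$. In both cases $|\widehat s-\widetilde s|\le D$. On $\Omega_\Lambda$, for $x>\Lambda^\gamma$, we have $\overline F(x)<b$ and $\widetilde s(x)\le1$. Hence, on $\Omega_\Lambda$,
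$$|\widehat s(x)-\widetilde s(x)|\le D\,\mathbb 1\{x\le\Lambda^\gamma\},\qquad\sup_x|\widehat s(x)-s(x)|\le2D.\tag{8}$$

*Step 2: the measures $M_r$ and $N_r$.* Let $\nu=\min(2,1/(r\gamma))$, so that $1-1/\nu=\beta_1$. The variables $Y_i=X_i^r\mathbb 1\{U_i<b\}$ satisfy $\mathbb EY_i^\nu\le b$. By the third fact,
$$\int(\widetilde s-s)\,d(x^r)=\frac1m\sum_i(Y_i-\mathbb EY_i)=O_{\mathbb P}(m^{-\beta_1}).$$
Let $f_z$ denote either $\psi_z$ or $x\mapsto(x-z)_+^r$, and put $z_0=2^a+1$. The function $f_z(x)-x^r$ has total variation at most $3z^r$ on $[0,\infty)$. Integration by parts and (8) give
$$e:=\sup_{0\le z\le z_0}\Big|\int f_z\,d(\widehat F_n^\alpha-F^\alpha)\Big|=O_{\mathbb P}(m^{-\beta_1}).$$

Taking $z=0$ shows that $I_r(\widehat F_n^\alpha)\le1+e$. By (3) and the inequality $N_r\le I_r^a$, both estimators are $O_{\mathbb P}(1)$ and both targets are at most $2^a$. It remains to show that each error is at most $Ce$ when $e$ is below a fixed constant.

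For $N_r$, suppose $e\le1$. The minimisers for both laws lie in $[0,2^a]$, and $y\mapsto y^a$ is Lipschitz on $[0,2]$. The error is thus at most $Ce$.

For $M_r$, note that $F^\alpha([0,z_0])\ge1/2$, because $z_0\ge2^\gamma$. For $x\le z_0$ and $0\le z<z'\le z_0$, we have $\psi_z(x)-\psi_{z'}(x)\ge rz_0^{r-1}(z'-z)$. Hence $z\mapsto\int\psi_z\,dF^\alpha$ decreases on $[0,z_0]$ at rate at least $c_3=rz_0^{r-1}/2$. Its root is at most $z_0-1$. If $e<c_3$, the empirical root, which is nonnegative, is therefore within $e/c_3$ of it.

*Step 3: the measure $W_r$.* Work on $\Omega_\Lambda$. By (8), $\int|\widehat s^{\,a}-\widetilde s^{\,a}|\le CD$. Moreover
$$\int_{m^\gamma}^\infty(\widetilde s^{\,a}+s^a)\,dx\le(\Lambda^a+1)\int_{m^\gamma}^\infty x^{-a/\gamma}\,dx\le Cm^{-\beta_0}.$$
It remains to integrate $\widetilde s^{\,a}-s^a$ over those $x\le m^\gamma$ with $s(x)>0$, since $\widetilde s$ vanishes where $s$ does.

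Put $\tau=(1-\beta_0)/\gamma$. Then $1/(2\gamma)\le\tau\le1$ and $\gamma(1-\tau)\le a-1$, so that $s(x)^{a-1}\le x^{\tau-1}$. Since $0\le\widetilde s/s\le\Lambda$,
$$|\widetilde s^{\,a}-s^a-as^{a-1}(\widetilde s-s)|\le Cs^{a-2}(\widetilde s-s)^2.$$
We have $\mathbb E(\widetilde s-s)^2\le s/m$. The expected integral of the right-hand side is thus at most $Cm^{\gamma\tau-1}=Cm^{-\beta_0}$.

The integral of the linear term is $m^{-1}\sum_i(Y_i'-\mathbb EY_i')$, with independent variables
$$0\le Y_i'\le(a/\tau)\min(X_i,m^\gamma)^\tau\,\mathbb 1\{U_i<b\}.$$
As $2\tau\ge1/\gamma$, the moment condition gives $\mathbb E(Y_i')^2\le Cb\,m^{2\gamma\tau-1}$. The variance of the linear term is at most $Cm^{2\gamma\tau-2}=Cm^{-2\beta_0}$. Markov's and Chebyshev's inequalities complete the proof. ∎

**Proof of Theorem 2(ii).** The first assertions follow from Proposition 1. Since $2r<1/\gamma$, the moments of order $2r$ of $F^\alpha$ are bounded over $F\in\mathcal U(F_*,1)$. Rescale, and apply Theorem 3(iii) with $1/(2r)$ in place of $\gamma$. ∎

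**Proof of Theorem 4.** Put $t_n=1/(10n)$. There is $C_1>0$ such that $\mathcal E_{n,0}(T,\gamma)\le C_1\sqrt{t_n}$ for large $n$. Lemma 2(ii) gives $\varphi_T(t_n)\le2C_1t_n^{\gamma+1/2}$.

In the backtestable case, put $u_n=c_2\sqrt{t_n}/(2C_1)$, which lies in $[t_n,u_0]$ for large $n$. Since $c_2t_n/u_n=2C_1\sqrt{t_n}$ exceeds the minimax error, Lemma 2(iii) forces $\varphi_T(u_n)<At_n^\gamma$. The right-hand side is a constant multiple of $u_n^{2\gamma}$.

The function $\varphi_T$ is nondecreasing and bounded, and consecutive terms of $(t_n)$ and of $(u_n)$ have bounded ratios. In both cases, therefore, $\varphi_T(u)\le Cu^a$ on $[0,1]$. The bound on $K_d(T)$ follows from (1).

Next, $\varphi_T(v_0)>0$ for some $v_0\in(0,1)$. Otherwise (7), applied to the laws of $B_1$ and $B_{1-t_n}$, would give $\mathcal E_{n,0}(T,\gamma)\ge1/2$ for all $n$. Put $v_j=1-(1-v_0)^{2^{-j}}=O(2^{-j})$. The sum of two independent copies of $B_{v_{j+1}}$ dominates their maximum, which has the law of $B_{v_j}$. If $K=K_{\rm ind}(T)$ is finite, it follows that
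$$0<\varphi_T(v_0)\le(2K)^j\varphi_T(v_j)=O\big((2K)^j2^{-aj}\big).$$
Letting $j\to\infty$ gives $K\ge2^{a-1}$.

For the converse, take $r=1/a$. Then $\beta_0=1/2$ in the general case and $\beta_1=1/2$ in the backtestable case. If $F\in\mathcal M_\gamma$, the moment of order $1/\gamma$ of $F^\alpha$ is at most $1/(1-\alpha)$. After rescaling, Theorem 3(iii) gives $\mathcal E_{n,0}(T,\gamma)=O(n^{-1/2})$. Proposition 1 gives the backtestability of $N_r^\alpha$ and the bound $K_d(T)\le d^{a-1}$. The first part of the theorem then yields $2^{a-1}\le K_{\rm ind}(T)\le K_2(T)\le2^{a-1}$. ∎
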